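\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\va}{\bm{a}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\mA}{\bm{A}}
\DeclareMathOperator{\qr}{qr}

\title{Critical Points under Piecewise-Affine Regularization:\\ A Short Proof of the Quantization Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise-affine regularizer (PAR) draws the parameters of a model to its breakpoints. Ma and Xiao showed that, for a generalized linear model fitted to $n$ continuously distributed samples, almost surely every critical point has at most $n$ unquantized coordinates. First, we prove this theorem in one paragraph, by observing that the optimality condition would otherwise be a linear relation among linearly independent vectors. The proof needs no determinants, zero-set theorems or general position, and it also covers data without a density. Second, we examine their extension to analytic models. We show that it is false under the non-degeneracy condition used in its proof, and we prove it under either of two additional hypotheses.
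\end{abstract}

\section{Introduction}

A common way to train a model whose parameters should lie in a discrete set $\cQ$ is to solve
\begin{equation}\label{eq:paro}
\min_{\vx\in\R^d} F_\lambda(\vx):=L(\vx)+\lambda\Psi(\vx),\qquad \lambda>0.
\end{equation}
Here $L$ is a differentiable loss and $\Psi$ is a piecewise-affine regularizer (PAR) with breakpoints $\cQ$. Both nonconvex \cite{proxquant} and convex \cite{parq} PARs have been used to compress neural networks. The main theorem of Ma and Xiao \cite[Theorem~1]{mx} explains the effect for generalized linear models. With $n$ samples drawn from a density, almost surely every critical point of \eqref{eq:paro} has at least $d-n$ coordinates in $\cQ$.

Bounds of this kind originate in sparse regression. Tibshirani \cite[Sections~2.2--2.3]{tib} proves the bound for the Lasso and related convex problems by showing that the columns of the design are in general position, and credits earlier forms of the argument to \cite{rzh} among others. Schneider and Tardivel \cite{st} treat polyhedral norms. They characterize uniqueness through the faces of the dual ball met by the row space of the design, and show that their condition holds for almost every design. The characterization is extended to convex piecewise-linear penalties in \cite{eda}. Ma and Xiao allow nonconvex problems. They derive their theorem from a statement about analytic models \cite[Theorem~2]{mx}, whose proof studies the zero set of a determinant.

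These arguments first convert the optimality condition into a property of the design and then prove that property generic. We show that the conversion can be skipped. Our contributions are as follows.
\begin{itemize}
\item \textbf{A shorter proof.} We prove \cite[Theorem~1]{mx} in full, and under a weaker assumption on the data. The only fact needed about Lebesgue measure is that proper subspaces are null. The reduction to a discrete set of slope vectors is taken from \cite{mx}. Revealing independent vectors one at a time is the classical way to prove linear independence; see \cite{ep,malley} for results of this type. Our observation is that this argument gives the whole theorem once the slope vector is listed \emph{before} the samples.
\item \textbf{The scope of the guarantee.} The extension \cite[Theorem~2]{mx} is vacuous as printed and false as intended. We give a strongly convex counterexample in which no coordinate is quantized. We also prove the extension under a pointwise reading of its hypothesis, and for models with fixed analytic features.
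\end{itemize}

Section~\ref{sec:par} contains the complete proof of the main theorem and compares it with earlier ones. Section~\ref{sec:general} treats general supervised learning, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notations.} Vectors and matrices are set in bold, and $[d]=\{1,\dots,d\}$. For $I\subseteq[d]$, the restriction of $\vx\in\R^d$ to the coordinates in $I$ is $\vx_I\in\R^I$. The symbol $\partial$ denotes the Clarke subdifferential.

\section{PAR and quantization guarantees}\label{sec:par}

We work in the setting of \cite[Section~2]{mx}. Let $0=q_0<q_1<\dots<q_m$ and $\cQ=\{0,\pm q_1,\dots,\pm q_m\}$. A PAR has the form $\Psi(\vx)=\sum_j\Psi(x_j)$, where the scalar function $\Psi$ is even, continuous, and affine with slope $s_k$ on $(q_k,q_{k+1})$, with $q_{m+1}=\infty$. Write $\cA=\{s_0,\dots,s_m\}$ for the slopes and $\cS=\cA\cup(-\cA)$ for the signed slopes. The \textbf{quantization rate} of $\vx$ is
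\[
\qr(\vx)=|\{j:x_j\in\cQ\}|/d .
\]
We only need $\cS$ to be countable, so infinite grids such as $\cQ=\mathbb{Z}$ are allowed. So is a last slope $s_m=+\infty$, which confines each $x_j$ to $[-q_m,q_m]$ and is left out of $\cS$.

\subsection{Optimality conditions}

A point $\vx^\star$ is critical for \eqref{eq:paro} if
\begin{equation}\label{eq:critical}
0\in\nabla_jL(\vx^\star)+\lambda\,\partial\Psi(x_j^\star)\qquad\text{for all }j\in[d].
\end{equation}
If $x_j^\star\notin\cQ$, then $\Psi$ is affine near $x_j^\star$, so $\partial\Psi(x_j^\star)$ consists of one element of $\cS$. Hence, for any set $I$ of unquantized coordinates,
\begin{equation}\label{eq:free}
\lambda\vv+\nabla L(\vx^\star)_I=\bm0\qquad\text{for some }\vv\in\cS^I .
\end{equation}

\subsection{Quantization guarantee}

\paragraph{Generalized linear model.} Let $L(\vx)=g(\mA\vx)$, where $g:\R^n\to\R$ is differentiable and $\mA$ has rows $\va_1,\dots,\va_n\in\R^d$. With $\bm\delta=\nabla g(\mA\vx^\star)$, condition \eqref{eq:free} reads
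\begin{equation}\label{eq:relation}
\lambda\vv+\delta_1\va_{1,I}+\dots+\delta_n\va_{n,I}=\bm0 .
\end{equation}

\begin{theorem}[Generalized linear models]\label{thm:main}
Let $\Psi$ be a PAR with $0\notin\cA$. Suppose that the rows of $\mA$ are independent and that
\begin{equation}\label{eq:H}
\mathbb{P}(\va_i\in W)=0\qquad\text{for every $i$ and every proper linear subspace }W\subset\R^d .
\end{equation}
Then, with probability one, the bound $\qr(\vx^\star)\ge1-n/d$ holds for all differentiable $g$, all $\lambda>0$ and all critical points $\vx^\star$ of \eqref{eq:paro}.
\end{theorem}

We note three consequences.
\begin{itemize}
\item \textbf{The original guarantee.} Proper subspaces are Lebesgue-null, so i.i.d.\ rows with a density satisfy \eqref{eq:H}. This case gives \cite[Theorem~1]{mx}.
\item \textbf{Data without a density.} The rows may have different laws, and these may be singular. For example, inputs drawn from a density and then scaled to unit norm satisfy \eqref{eq:H}.
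\item \textbf{First layers of networks.} The exceptional event does not depend on $g$. At a critical point of a differentiable network with a fully connected first layer, we may therefore freeze everything except the incoming weights of one first-layer neuron and apply the theorem. Each such neuron has at most $n$ unquantized incoming weights.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $I\subseteq[d]$ with $|I|>n$ and $\vv\in\cS^I$, and consider the list
\[
\vv,\ \va_{1,I},\ \dots,\ \va_{n,I}.
\]
Its first vector is nonzero because $0\notin\cS$. Given $\va_1,\dots,\va_{i-1}$, the vectors preceding $\va_{i,I}$ span a fixed subspace $V$ of dimension at most $n<|I|$. So $\va_{i,I}\notin V$ almost surely, by \eqref{eq:H} with $W=\{\va:\va_I\in V\}$. Thus the list is almost surely linearly independent, and this holds simultaneously for the countably many pairs $(I,\vv)$. Since $\lambda\ne0$, relation \eqref{eq:relation} is then impossible for $|I|>n$. Hence every critical point has at most $n$ unquantized coordinates.
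\end{proof}

\paragraph{Comparison with earlier proofs.} Both of the closest proofs also start from \eqref{eq:relation} and use a union bound. The saving lies in the steps between.
\begin{itemize}
\item \textbf{The determinant argument \cite{mx}.} This argument asks whether the random span of the samples contains the fixed vector $\vv$. One passes to $n+1$ coordinates, forms a determinant, finds inputs where it is nonzero, and invokes the theorem that a nonzero analytic function (here a polynomial) has a null zero set. Listing $\vv$ first asks instead whether a fixed span contains a random vector. That is answered by \eqref{eq:H}, so all four steps disappear.
\item \textbf{The general position argument \cite{tib}.} This argument is written for the $\ell_1$ penalty, and adapts to PARs if each column is divided by its slope. One takes a linear dependence among $n+1$ active columns and pairs it with the residual to obtain an affine dependence among the signed columns. This is then excluded by conditioning on columns, using a joint density. Our proof keeps only a conditioning step, applied to the rows. No auxiliary dependence has to be constructed, because \eqref{eq:relation} is already the dependence to be excluded.
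\end{itemize}

\section{General supervised learning}\label{sec:general}

Now let $(\va_i,b_i)\in\R^p\times\R$ be i.i.d.\ samples and
\[
L(\vx)=\frac1n\sum_{i=1}^n\ell\big(f(\va_i;\vx),b_i\big),
\]
where $\ell$ is differentiable in its first argument. We take $n<d$, since otherwise the bound is trivial. Three of the four conditions in \cite[Assumption~1]{mx} are the following.

\begin{assumption}\label{ass}
The inputs $\va_i$ have a density on $\R^p$, the model $f:\R^p\times\R^d\to\R$ is real analytic, and $0\notin\cA$.
\end{assumption}

\paragraph{The Jacobian condition.} For $|I|=n+1$ and $\vv\in\R^I$, put
\[
D_{I,\vv}(\va_1,\dots,\va_n;\vx)=\det\big[\nabla_{\vx}f(\va_1;\vx)_I,\dots,\nabla_{\vx}f(\va_n;\vx)_I,\vv\big].
\]
The fourth condition requires $D_{I,\vv}\not\equiv0$ at every critical point, for all $I$ and all $\vv$. From the four conditions, \cite[Theorem~2]{mx} concludes that almost surely all critical points satisfy $\qr(\vx^\star)\ge1-n/d$.

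As printed, the condition includes $\vv=\bm0$. It then fails whenever a critical point exists, and the statement holds vacuously. After restricting $\vv$ to slope vectors, one can read the condition pointwise or as a condition on functions.
\begin{itemize}
\item[\textbf{(P)}] Almost surely, $D_{I,\vv}(\va_1,\dots,\va_n;\vx^\star)\ne0$ for every critical point $\vx^\star$, every $I$ and every $\vv\in\cS^I$.
\item[\textbf{(F)}] For every $\vx$, every $I$ and every $\vv\in\cS^I$, the function $D_{I,\vv}(\,\cdot\,;\vx)$ of the inputs is not identically zero.
\end{itemize}
The proofs in \cite{mx} use the second meaning of $\not\equiv$. The next two theorems describe what each reading gives.

\begin{theorem}[Valid extensions]\label{thm:ext}
Under Assumption~\ref{ass}, almost surely every critical point satisfies $\qr(\vx^\star)\ge1-n/d$ in each of the following cases:
\begin{itemize}
\item[(i)] condition \textup{(P)} holds;
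\item[(ii)] condition \textup{(F)} holds for at least one $\vx$, and $f(\va;\vx)=h(\va,\langle\phi(\va),\vx\rangle)$, where $\phi:\R^p\to\R^d$ is real analytic and $h$ is differentiable.
\end{itemize}
\end{theorem}

\begin{theorem}[Failure for general analytic models]\label{thm:counter}
Let $1\le n<d$ and $\lambda>0$, and let $\Psi$ be any convex PAR with $0<s_0<\infty$. There is a problem with squared loss that satisfies Assumption~\ref{ass} and \textup{(F)}, the latter even for all $\vv\ne\bm0$, such that almost surely $F_\lambda$ has exactly one critical point $\vx^\star$, and $\qr(\vx^\star)=0$.
\end{theorem}

\paragraph{Source of the failure.} Under (F), each fixed $\vx$ has a null set of exceptional inputs. The critical point depends on the inputs, however, and the union of these null sets over all $\vx$ need not be null. For generalized linear models the determinant does not involve $\vx$, so \cite[Theorem~1]{mx} is unaffected.

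\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Suppose a critical point has more than $n$ unquantized coordinates, and let $I$ consist of $n+1$ of them. By \eqref{eq:free} and the chain rule, some $\vv\in\cS^I$ is a linear combination of the vectors $\nabla_{\vx}f(\va_i;\vx^\star)_I$. Condition (P) excludes this almost surely, which proves (i).

In case (ii), $\nabla_{\vx}f(\va;\vx)$ is a scalar multiple of $\phi(\va)$. It therefore suffices to show, for each of the countably many pairs $(I,\vv)$, that almost surely $\vv$ is outside the span of $\phi(\va_1)_I,\dots,\phi(\va_n)_I$. Let $U=\operatorname{span}\{\phi(\va)_I:\va\in\R^p\}$. If $\vv\notin U$, there is nothing to prove. If $\vv\in U$, then all columns of $D_{I,\vv}$ lie in $U$, so (F) forces $U=\R^I$. Hence, for every nonzero $\vw\in\R^I$, the analytic function $\va\mapsto\langle\vw,\phi(\va)_I\rangle$ is not identically zero. A real analytic function on $\R^p$ that is not identically zero has a Lebesgue-null zero set \cite{mityagin}. So each $\phi(\va_i)_I$ almost surely avoids any fixed proper subspace of $\R^I$. As in the proof of Theorem~\ref{thm:main}, the list $\vv,\phi(\va_1)_I,\dots,\phi(\va_n)_I$ is then almost surely linearly independent.
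\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Choose $q>0$ with $\cQ\cap(0,q)=\emptyset$, and set $\beta=4\lambda s_0/q$. Take $p=d$ and
\[
f(\va;\vx)=\tfrac12\|\vx-\va\|^2,\qquad \ell(u,b)=\tfrac12(u-b)^2,\qquad \va_i\sim\mathrm{Unif}\big([q/2,q]^d\big),\qquad b_i=-\beta .
\]
Assumption~\ref{ass} holds, since convexity makes every slope in $\cA$ at least $s_0$. For fixed $\vx$, the gradients $\vx-\va_i$ range over all $n$-tuples of vectors as the inputs range over $\R^d$. Their restrictions to $I$ can thus complete any $\vv\neq\bm0$ to a basis of $\R^I$. So $D_{I,\vv}(\,\cdot\,;\vx)$ is a nonzero polynomial, and (F) holds.

The loss $L(\vx)=\frac1{2n}\sum_i\big(\beta+\frac12\|\vx-\va_i\|^2\big)^2$ is strongly convex, as one sees by expanding the square. Hence $F_\lambda$ has a unique critical point $\vx^\star$. Moreover,
\[
\nabla_jL(\vx)=\frac1n\sum_{i=1}^n\Big(\beta+\tfrac12\|\vx-\va_i\|^2\Big)(x_j-a_{ij}).
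\]
If $x_j\le0$, then $\nabla_jL(\vx)\le-\beta q/2=-2\lambda s_0$, while every element of $\partial\Psi(x_j)$ is at most $s_0$. If $x_j\ge q$, then $\nabla_jL(\vx)\ge0$, while every element of $\partial\Psi(x_j)$ is at least $s_0$. In both cases \eqref{eq:critical} fails. Therefore $\vx^\star\in(0,q)^d$ and $\qr(\vx^\star)=0$.
\end{proof}

The example also applies if one first substitutes the data-dependent point $\vx^\star$ into $D_{I,\vv}$ and requires the resulting function on $(\R^d)^n$ not to vanish identically. Indeed, when all inputs are near the origin we have $\|\nabla L(\bm0)\|_\infty\le\lambda s_0$, so $\vx^\star=\bm0$. On that open set the function equals the nonzero polynomial $D_{I,\vv}(\,\cdot\,;\bm0)$.

\section{Conclusion and future directions}\label{sec:conclusion}

The $1-n/d$ guarantee holds because a fixed nonzero vector and $n$ random vectors are linearly independent in any dimension greater than $n$. The argument carries over to fixed analytic features, but the guarantee can fail completely when the directions of the sample gradients move with the parameters. Two questions remain.
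\begin{itemize}
\item \textbf{Deeper layers.} Theorem~\ref{thm:main} controls the first layer of a network. Later layers receive learned features, and Theorem~\ref{thm:counter} suggests that a bound for them must use the architecture.
\item \textbf{Discrete data.} Finite-precision inputs violate \eqref{eq:H}. Replacing it with a bound on the probability of each subspace may give useful high-probability guarantees.
\end{itemize}

\end{document}
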